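# KKM Theorems of Finite Order with Applications to Approximate Minimax and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the general KKM theorem of Ansari, Lin, and Yao to mappings that satisfy the covering condition only for sets of at most $k$ test points, the differences of the test points lying in a fixed convex set $B$. If the mapping takes values in a Hausdorff topological vector space and one value has compact closure, then a single probability measure is concentrated near every value, with a Gaussian tail measured by $B$. The earlier theorem follows as $k\to\infty$.

In a normed space, with test points of diameter at most $D$, we estimate the radius needed for a ball to meet any $n$ given values. For $n\ge k^2$ and $k$ large, the worst case has exact order $D\min\{1,\sqrt{(\ln n)/k}\}$. In Hilbert space, the radius $D/\sqrt{2k}$ suffices for all $n$, and this constant is optimal for every $k$. For convex values, $O(D/\sqrt k)$ suffices in every normed space, and the optimal order in Hilbert space is $D/k$. Approximate minimax, saddle-point, and variational inequalities follow under Lipschitz and compactness assumptions.

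**Key Words.** Generalized KKM mappings, KKM mappings of finite order, concentration of measure, dimension-free estimates, minimax inequalities, generalized variational inequalities.

## 1. Introduction

A multivalued mapping $F$ from a subset $X$ of a Hausdorff topological vector space $E$ into $E$ is a KKM mapping when the convex hull of each finite set $S\subset X$ is covered by the values $F(x)$, $x\in S$. Fan (Ref. 1), building on Ref. 2, showed that the values then have a common point, provided that they are closed and one of them is compact. Chang and Zhang (Ref. 3) allowed the convex hulls to be spanned by auxiliary points, which we call test points, and Tian (Ref. 4) relaxed closedness to transfer closedness. Ansari, Lin, and Yao (Ref. 5, Theorem 2.1) joined these two extensions. Later versions treat intersectionally closed values and abstract convex spaces (Refs. 6–7). All these theorems impose the covering condition on finite sets of every size. Likewise, the colorful, polytopal, and matroidal versions (see Refs. 8–9) and the neighborhood version of Ref. 10 start from covers of a whole polytope.

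Here, the covering condition is imposed only on sets of at most $k$ test points, where $k$ is unrelated to the dimension and to the number of values. Some change in the conclusion is unavoidable, because the condition of Ref. 3 is necessary for the existence of a common point. Our main result, Theorem 2.1, supplies a random point that is close to each value with high probability. It contains the theorem of Ref. 5 as a limiting case. In Section 3, we obtain single points close to all the values. In Section 4, we show that most of these estimates are optimal, and that the random point of Theorem 2.1 cannot in general be replaced by a single point. Sections 5–6 contain the applications. To our knowledge, these results are new.

The closest earlier work is the dimension-free convexity theory that grew from Maurey's approximate Carathéodory lemma (Ref. 11). Adiprasito, Bárány, Mustafa, and Terpai (Ref. 12) proved a Helly theorem for $k$-wise intersecting convex sets in Euclidean space, with the optimal error order $k^{-1/2}$. In Banach spaces, dimension-free Carathéodory and Helly theorems hold exactly when the space has nontrivial type; see Ivanov (Ref. 13) and Ivanov and Kadets (Ref. 14). Theorem 2.1 needs neither convex values nor a type assumption. For convex values, Theorem 3.2 shows that the KKM condition gives more than $k$-wise intersection does: the error is $O(k^{-1/2})$ in every normed space and $O(k^{-1})$ in Hilbert space.

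## 2. General KKM Theorem of Finite Order

All vector spaces are regarded as real. We write $[n]=\{1,\dots,n\}$, denote by $\Delta_n$ the simplex of probability vectors in $\mathbb R^n$, and put $\operatorname{supp}\lambda=\{i:\lambda_i\neq0\}$. For $F:X\to2^E$, the mapping $\bar F$ is given by $\bar F(x)=\overline{F(x)}$.

**Definition 2.1.** Let $X$ be a nonempty set, $E$ a topological vector space, $B\subset E$ a convex set containing $0$, and $k$ a positive integer. We call $F:X\to2^E$ a *generalized KKM mapping of order $k$ with spread $B$* if every finite set $\{x_1,\dots,x_n\}\subset X$ admits test points $y_1,\dots,y_n\in E$, not necessarily distinct, such that $y_i-y_j\in B$ for all $i,j$ and

$$\operatorname{co}\{y_i:i\in I\}\subset\bigcup_{i\in I}F(x_i),\qquad\text{for all } I\subset[n] \text{ with } 1\le|I|\le k. \tag{1}$$

We call $F$ a *barycentric KKM mapping of order $k$ with spread $B$* if the same holds with (1) replaced by the weaker condition

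$$\frac{y_{i_1}+\dots+y_{i_k}}{k}\in\bigcup_{j=1}^kF(x_{i_j}),\qquad\text{for all }(i_1,\dots,i_k)\in[n]^k. \tag{2}$$

In a normed space, *spread $D$*, where $D>0$, means that $B$ is the closed ball of radius $D$ about $0$.

The generalized KKM mappings of Ref. 3 are obtained by taking $B=E$ and removing the restriction $|I|\le k$ from (1).

We shall use two classical results.

**Lemma 2.1.** See Ref. 2. Let $G_1,\dots,G_n$ be closed subsets of $\Delta_n$. If each $\lambda\in\Delta_n$ lies in $G_i$ for some $i\in\operatorname{supp}\lambda$, then $\bigcap_iG_i\ne\emptyset$.

**Lemma 2.2.** See Ref. 15. Let $P$ be a product probability measure on $[n]^m$. Let $h:[n]^m\to\mathbb R$ change by at most $1$ when one coordinate is changed, and let $a$ be its mean. Then, for $s\ge0$, each of $P(h\ge a+s)$ and $P(h\le a-s)$ is at most $\exp(-2s^2/m)$.

The point of the next lemma is that its bound does not depend on $n$. The symmetry argument in its proof is akin to the one used for stable lotteries in Ref. 16.

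**Lemma 2.3.** Let $k\ge2$ and $A_1,\dots,A_n\subset[n]^{k-1}$. For $v\in[n]^k$, let $v^{(j)}$ denote $v$ with its $j$th coordinate deleted. Suppose that, for every $v$, there is a $j$ with $v^{(j)}\in A_{v_j}$. Then, there is a $\lambda\in\Delta_n$ such that

$$\lambda^{\otimes(k-1)}(A_i)\ge1/k,\qquad\text{for all } i\in[n].$$

**Proof.** The functions $p_i(\lambda)=\lambda^{\otimes(k-1)}(A_i)$ are polynomials. If $v$ has distribution $\lambda^{\otimes k}$, then $v_j$ and $v^{(j)}$ are independent, so

$$1\le\sum_{j=1}^k\Pr\big(v^{(j)}\in A_{v_j}\big)=k\sum_{i=1}^n\lambda_ip_i(\lambda).$$

Hence, $p_i(\lambda)\ge1/k$ for some $i\in\operatorname{supp}\lambda$. Apply Lemma 2.1 to the sets $G_i=\{\lambda:p_i(\lambda)\ge1/k\}$. □

We come to the main result.

**Theorem 2.1.** Let $X$ be a nonempty set, $E$ a Hausdorff topological vector space, and $k\ge2$. Let $F:X\to2^E$ satisfy the following conditions:

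(i) $\bar F$ is a barycentric KKM mapping of order $k$ with spread $B$.

(ii) $K=\overline{F(x_0)}$ is compact for some $x_0\in X$.

Then, there is a Radon probability measure $\mu$ on $K$ such that

$$\mu\big(K\setminus\overline{F(x)+tB}\big)\le3k^2e^{-kt^2},\qquad\text{for all }x\in X\text{ and }t>0. \tag{3}$$

**Proof.** First, consider a finite set $S=\{x_1,\dots,x_n\}\subset X$ with $x_1=x_0$, and let $y_1,\dots,y_n$ be test points for $S$. Put $m=k-1$. For $w\in[n]^m$ and $i\in[n]$, define

$$b_i(w)=\frac{y_i+y_{w_1}+\dots+y_{w_m}}k,\qquad A_i=\big\{w:b_i(w)\in\overline{F(x_i)}\big\}.$$

By (i), these sets satisfy the hypothesis of Lemma 2.3. So, there is a product probability measure $P$ on $[n]^m$ with

$$P(A_i)\ge1/k,\qquad\text{for all } i. \tag{4}$$

Let $\mu_S$ be the distribution of $b_1(w)$ under the conditional measure $P(\,\cdot\mid A_1)$. This is a finitely supported probability measure on $K$. We claim that it satisfies (3) for every $x_i\in S$ and every $t>0$.

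If $t<1/k$, the right side of (3) exceeds $1$. Thus, we may assume that $s=kt-1\ge0$. Let $h(w)$ be the least number of coordinates of $w$ that must be changed to obtain an element of $A_i$, and let $w'\in A_i$ realize this number. The vector $k\,(b_1(w)-b_i(w'))$ is a sum of $h(w)+1$ differences of test points. Since $B$ is convex,

$$b_1(w)-b_i(w')\in\frac{h(w)+1}{k}\,B.$$

As $0\in B$, it follows that

$$h(w)\le s\quad\Longrightarrow\quad b_1(w)\in\overline{F(x_i)}+tB\subset\overline{F(x_i)+tB}. \tag{5}$$

Let $a$ be the mean of $h$ under $P$. Since $h=0$ on $A_i$, Lemma 2.2 gives

$$P(A_i)\le e^{-2a^2/m},\qquad P(h>s)\le e^{-2(s-a)_+^2/m},$$

where $u_+=\max\{u,0\}$. Moreover, $a^2+(s-a)_+^2\ge s^2/2$. Therefore,

$$P(A_i)\,P(h>s)\le e^{-s^2/m}. \tag{6}$$

By the Cauchy–Schwarz inequality,

$$k^2t^2=(s+1)^2\le(m+1)(s^2/m+1),$$

so that $s^2/m\ge kt^2-1$. From (4)–(6), we get

$$\mu_S\big(K\setminus\overline{F(x_i)+tB}\big)\le\frac{P(h>s)}{P(A_1)}\le k^2e^{1-kt^2}\le3k^2e^{-kt^2}.$$

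This proves the claim.

The Radon probability measures on the compact Hausdorff space $K$ form a weak\* compact set, on which $\mu\mapsto\mu(U)$ is lower semicontinuous for each relatively open $U\subset K$. Hence, for fixed $x$ and $t$, the measures satisfying the inequality in (3) form a closed subset. By the claim, these subsets have the finite intersection property. Any measure in their intersection satisfies (3). □

**Corollary 2.1.** Under the hypotheses of Theorem 2.1, for every finite or infinite sequence $x_1,x_2,\dots$ in $X$, there is a $z\in K$ such that

$$z\in\overline{F(x_j)+t_jB}\quad\text{for all }j,\qquad\text{where }t_j=\sqrt{2\ln(3jk)/k}.$$

**Proof.** By (3), the $j$th inclusion fails on a set of measure at most $1/(3j^2)$. The sum of these numbers is at most $\pi^2/18<1$. □

The passage from a random point to a single point by concentration is familiar from game theory; see Refs. 17–18.

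We now recover the theorem of Ansari, Lin, and Yao. Recall that $F$ is transfer closed-valued exactly when $\bigcap_xF(x)=\bigcap_x\overline{F(x)}$ (Ref. 4).

**Corollary 2.2.** See Ref. 5, Theorem 2.1. Let $E$ be a Hausdorff topological vector space, and let $F:X\to2^E$ be transfer closed-valued. If $\bar F$ is a generalized KKM mapping in the sense of Ref. 3 and some $K=\overline{F(x_0)}$ is compact, then $\bigcap_{x\in X}F(x)\ne\emptyset$.

**Proof.** Take a finite set $S\subset X$ containing $x_0$, with test points $y_1,\dots,y_n$. The set $B=\operatorname{co}\{y_i-y_j:i,j\in[n]\}$ is compact, hence bounded. The restriction of $\bar F$ to $S$ has every order $k$ with this same spread $B$. Corollary 2.1 gives points $z_k\in K$ and numbers $\tau_k\to0$ such that

$$z_k\in\overline{F(x)+\tau_kB},\qquad\text{for all }x\in S.$$

Let $z\in K$ be a cluster point of $(z_k)$. Each neighborhood $V$ of $0$ contains $\tau_kB$ for large $k$, so $z\in\overline{F(x)+V}$. As $V$ is arbitrary, $z\in\overline{F(x)}$ for all $x\in S$. Compactness of $K$ now gives $\bigcap_{x\in X}\overline{F(x)}\ne\emptyset$, and this set equals $\bigcap_{x\in X}F(x)$. □

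**Remark 2.1.** A mapping whose values have a common point is a generalized KKM mapping, since all the test points can be placed at that point. Thus, under the other hypotheses of Corollary 2.2, the covering condition cannot be strictly weakened while the exact conclusion is kept. Proposition 4.1 shows that, for each $k$, the condition of order $k$ is strictly weaker.

## 3. Estimates in Normed Spaces

In this section, $E$ is a normed space and $d(z,A)$ is the distance from $z$ to $A$. For $F:X\to2^E$, put

$$\rho(F)=\sup_{S}\ \inf_{z\in E}\ \max_{x\in S}\ d(z,F(x)),$$

where $S$ ranges over the nonempty finite subsets of $X$. If $\bar F$ is a barycentric KKM mapping with spread $D$, then $y_i\in\overline{F(x_i)}$, and so $\rho(F)\le D$. Compactness turns a bound on $\rho(F)$ into a statement about the whole family.

**Lemma 3.1.** Let $\rho(F)<\infty$ and $K=\overline{F(x_0)}$. Suppose that either $K$ is compact, or $K$ is weakly compact and $F$ has convex values. Then, some $z\in K$ satisfies

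$$d(z,F(x))\le2\rho(F),\qquad\text{for all }x\in X.$$

**Proof.** Given $\varepsilon>0$ and a finite set $S\ni x_0$, choose a point whose distance from each $F(x)$, $x\in S$, is less than $\rho(F)+\varepsilon/2$. Move it into $F(x_0)$ by a distance less than $\rho(F)+\varepsilon/2$. This shows that the sets

$$\{z\in K:d(z,F(x))\le2\rho(F)+\varepsilon\},\qquad x\in X,\ \varepsilon>0,$$

have the finite intersection property. They are closed. In the second case, they are also convex, hence weakly closed. In both cases, they have a common point. □

The space $E$ has *type* $p\in[1,2]$ with constant $T_p$ if

$$\mathbb E\Big\|\sum_j\epsilon_ju_j\Big\|^p\le T_p^p\sum_j\|u_j\|^p$$

for all finite families $(u_j)$ in $E$, where the $\epsilon_j$ are independent uniform signs. Given points $y_1,\dots,y_n$ and $\lambda\in\Delta_n$, we write $y(\lambda)=\sum_i\lambda_iy_i$.

**Theorem 3.1.** Let $\bar F$ be a barycentric KKM mapping of order $k$ with spread $D$ in a normed space $E$.

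(a) Let $k\ge2$, and suppose that the test points can always be chosen in a union of $N$ sets of diameter at most $\varepsilon$, where $\varepsilon\ge0$. Then,

$$\rho(F)\le\varepsilon+D\sqrt{2\ln(3Nk)/k}.$$

In particular, if $X$ has $n$ elements, then $\rho(F)\le D\sqrt{2\ln(3nk)/k}$.

(b) If $E$ has type $p$, then $\rho(F)\le T_pD\,k^{1/p-1}$.

(c) If $E$ is a Hilbert space, then $\rho(F)\le D/\sqrt{2k}$.

**Proof.** Fix a finite set $\{x_1,\dots,x_n\}\subset X$ with test points $y_1,\dots,y_n$.

(a) Partition $[n]$ into at most $N$ nonempty classes $I_a$, so that the test points of each class form a set of diameter at most $\varepsilon$. Choose one test point $\hat y_a$ from each class, and define compact sets

$$H(a)=\big\{z\in\operatorname{co}\{y_1,\dots,y_n\}:d(z,F(x_i))\le\varepsilon\text{ for all }i\in I_a\big\}.$$

Suppose that $z=(\hat y_{a_1}+\dots+\hat y_{a_k})/k$ lies in none of the sets $H(a_j)$. For each $j$, choose $i_j\in I_{a_j}$ with $d(z,F(x_{i_j}))>\varepsilon$. The point $(y_{i_1}+\dots+y_{i_k})/k$ is within $\varepsilon$ of $z$ and belongs to some $\overline{F(x_{i_j})}$, which is impossible.

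Thus, $H$ is a barycentric KKM mapping of order $k$ with spread $D$. Corollary 2.1 gives a point within $D\sqrt{2\ln(3Nk)/k}$ of every $H(a)$, and the estimate follows. If $X$ is finite, use the test points of $X$ itself and $\varepsilon=0$.

(b), (c) We combine Maurey's sampling argument (Ref. 11; see also Ref. 12) with Lemma 2.1. Let $r$ be the asserted bound, and fix $\lambda\in\Delta_n$. Draw $2k$ independent indices with distribution $\lambda$, and let $Y_1,\dots,Y_k,Y_1',\dots,Y_k'$ be the corresponding test points. Put $Z=(Y_1+\dots+Y_k)/k$. In case (b), the Jensen inequality and the symmetry of $Y_j-Y_j'$ give

$$\mathbb E\|Z-y(\lambda)\|^p\le k^{-p}\,\mathbb E\Big\|\sum_j\epsilon_j(Y_j-Y_j')\Big\|^p\le k^{1-p}T_p^pD^p=r^p.$$

In case (c),

$$\mathbb E\|Z-y(\lambda)\|^2=\frac1{2k}\,\mathbb E\|Y_1-Y_1'\|^2\le r^2.$$

So, some outcome with all indices in $\operatorname{supp}\lambda$ has $\|Z-y(\lambda)\|\le r$. By (2), $\lambda$ belongs to

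$$G_i=\{\lambda\in\Delta_n:d(y(\lambda),F(x_i))\le r\} \tag{7}$$

for some $i\in\operatorname{supp}\lambda$. By Lemma 2.1, these closed sets have a common point. □

**Remark 3.1.** Part (a) applies where approximation by $k$ points fails. In $\ell_1^n$, with $k\le n$, the center of $\Delta_n$ is at distance $2(1-k/n)$ from the union of the faces with $k$ vertices. Nevertheless, a covering condition on those faces alone gives a small $\rho(F)$ once $k$ is large compared with $\ln n$.

For convex values, both the dependence on $n$ and the type assumption can be removed. Let $0\le\alpha\le1/2$. We say that $E$ has *Euclidean exponent* $\alpha$ if each nonzero finite-dimensional subspace $W$ carries a Euclidean norm $|\cdot|$ with

$$\|u\|\le|u|\le(\dim W)^\alpha\|u\|,\qquad\text{for all }u\in W.$$

Hilbert spaces have exponent $0$, every normed space has exponent $1/2$ by John's theorem (Ref. 19), and $L_p$, $1<p<\infty$, has exponent $|1/2-1/p|$ by Lewis's theorem (Ref. 20).

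We need the partial coloring lemma of Lovett and Meka. The form below follows from theirs by letting the approximation parameter tend to zero and using compactness of the cube.

**Lemma 3.2.** See Ref. 21, Theorem 4 of the arXiv version. Let $v_1,\dots,v_m\in\mathbb R^q$ and $c_1,\dots,c_m\ge0$ satisfy $\sum_i\exp(-c_i^2/16)\le q/16$. Then, there is a $\xi\in[-1,1]^q$ such that $|\langle\xi,v_i\rangle|\le c_i\|v_i\|_2$ for all $i$, and $|\xi_j|=1$ for at least $q/2$ indices $j$.

Discrepancy methods have been used before to shorten convex combinations; see Ref. 22. In the next lemma, the approximation is tested only by the functionals whose indices survive. This is why no type assumption is needed. From now on, $C=2304$; we have not tried to optimize this constant.

**Lemma 3.3.** Let $E$ have Euclidean exponent $\alpha$. Let $\{y_1,\dots,y_n\}\subset E$ have diameter at most $D$, let $f_1,\dots,f_n\in E^*$ have norm at most $1$, and let $\lambda\in\Delta_n$. For every $k\ge1$, there is a $\lambda'\in\Delta_n$ such that $\operatorname{supp}\lambda'\subset\operatorname{supp}\lambda$, $|\operatorname{supp}\lambda'|\le k$, and

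$$|f_i(y(\lambda')-y(\lambda))|\le CDk^{\alpha-1},\qquad\text{for all }i\in\operatorname{supp}\lambda'.$$

**Proof.** If $k<128$, the bound exceeds $D$, and we may take $\lambda'$ concentrated at any index of $\operatorname{supp}\lambda$. Let $k\ge128$, and suppose that $s=|\operatorname{supp}\lambda|>k$. We describe one reduction step.

Let $J\subset\operatorname{supp}\lambda$ consist of $q=\lceil s/2\rceil$ indices of smallest weight. Then, $q\ge64$ and $\lambda_j\le2/s$ for $j\in J$. Equip the span $W$ of the vectors $y_j-y_1$, $j\in J$, with a Euclidean norm satisfying $\|u\|\le|u|\le s^\alpha\|u\|$. Define

$$U:\mathbb R^J\to(W,|\cdot|),\qquad U\xi=\sum_{j\in J}\xi_j\lambda_j(y_j-y_1).$$

Each column of $U$ has length at most $\eta=2Ds^{\alpha-1}$, so the trace of $U^*U$ is at most $q\eta^2$.

Choose orthonormal eigenvectors of $U^*U$ for its $l=\lfloor q/64\rfloor$ largest eigenvalues. Let $Q$ be the orthogonal projection onto their orthogonal complement. Then,

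$$\|UQ\|^2\le q\eta^2/(l+1)\le64\eta^2.$$

For $i\in\operatorname{supp}\lambda$, define $v_i\in\mathbb R^J$ by $\langle v_i,\xi\rangle=f_i(UQ\xi)$. It follows that $\|v_i\|_2\le8\eta$.

Apply Lemma 3.2 with threshold $0$ for the $l$ eigenvectors and for the vector $(\lambda_j)_{j\in J}$, and with threshold $9$ for the $s$ vectors $v_i$. This is permitted, because

$$l+1+se^{-81/16}\le\frac q{64}+\frac q{64}+\frac q{64}<\frac q{16}.$$

We obtain $\xi\in[-1,1]^J$ such that

$$Q\xi=\xi,\qquad\sum_{j\in J}\xi_j\lambda_j=0,\qquad|f_i(U\xi)|\le72\eta\quad\text{for all } i\in\operatorname{supp}\lambda.$$

After replacing $\xi$ by $-\xi$ if necessary, at least $q/4\ge s/8$ of its coordinates equal $-1$.

Put $\tilde\lambda_j=(1+\xi_j)\lambda_j$ for $j\in J$, and $\tilde\lambda_j=\lambda_j$ otherwise. Then, $\tilde\lambda\in\Delta_n$, and its support is a subset of $\operatorname{supp}\lambda$ with at most $7s/8$ elements. Since $y(\tilde\lambda)-y(\lambda)=U\xi$,

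$$|f_i(y(\tilde\lambda)-y(\lambda))|\le144\,Ds^{\alpha-1},\qquad\text{for all }i\in\operatorname{supp}\lambda. \tag{8}$$

Repeat the step until the support has at most $k$ elements, and call the result $\lambda'$. An index in $\operatorname{supp}\lambda'$ belongs to every earlier support, so (8) applies to it at every step. Counted backward from the last step, the support sizes at which a step is performed are at least $k,\ (8/7)k,\ (8/7)^2k,\dots$. Since $1-\alpha\ge1/2$, the total error is at most

$$144\,Dk^{\alpha-1}\sum_{j\ge0}(7/8)^{j/2}\le144\cdot16\,Dk^{\alpha-1}=CDk^{\alpha-1}.\qquad\square$$

**Theorem 3.2.** Let $E$ have Euclidean exponent $\alpha$. Let $F:X\to2^E$ have convex values, and let $\bar F$ be a generalized KKM mapping of order $k$ with spread $D$. Then,

$$\rho(F)\le CDk^{\alpha-1}.$$

In particular, $\rho(F)\le CD/\sqrt k$ in every normed space, and $\rho(F)\le CD/k$ in every Hilbert space.

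**Proof.** Fix $\{x_1,\dots,x_n\}\subset X$ with test points $y_1,\dots,y_n$, and define $G_i$ by (7) with $r=CDk^{\alpha-1}$. Suppose that some $\lambda$ lies in no $G_i$ with $i\in\operatorname{supp}\lambda$. For each such $i$, the Hahn–Banach theorem gives a functional $f_i$ of norm $1$ with

$$f_i(y(\lambda)-z)\ge d(y(\lambda),F(x_i))>r,\qquad\text{for all }z\in\overline{F(x_i)}.$$

Put $f_i=0$ for the other indices, and take $\lambda'$ from Lemma 3.3. By (1), $y(\lambda')\in\overline{F(x_i)}$ for some $i\in\operatorname{supp}\lambda'$. Then, $f_i(y(\lambda)-y(\lambda'))>r$, contrary to Lemma 3.3. Hence, Lemma 2.1 applies, and the sets $G_i$ have a common point. □

## 4. Sharpness of the Estimates

The examples below have compact values and satisfy the stronger condition (1). Let

$$\Sigma_{n,k}=\{z\in\Delta_n:|\operatorname{supp}z|\le k\}.$$

We call compact sets $F(1),\dots,F(n)\subset\Sigma_{n,k}$ a *$k$-system* if each $z\in\Sigma_{n,k}$ lies in $F(i)$ for some $i\in\operatorname{supp}z$. With the unit vectors as test points, a $k$-system is a generalized KKM mapping of order $k$ with spread $2^{1/p}$ in $\ell_p^n$.

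The first example uses digraphs constructed by Anbalagan, Huang, Lovett, Norin, Vetta, and Wu from a theorem of Haight.

**Lemma 4.1.** See Ref. 23, Theorem 4.4. For all positive integers $k$ and $l$, there is a finite loopless digraph with no directed cycle of length at most $k$ and with the following property: for every set $S$ of at most $l$ vertices, some vertex $i$ has an arc $i\to j$ to every $j\in S$.

**Theorem 4.1.** Let $k\ge1$.

(a) For $1\le p<\infty$ and $\varepsilon>0$, there is a $k$-system in some $\ell_p^n$ with $\rho(F)\ge k^{1/p-1}-\varepsilon$.

(b) Let $E$ be an infinite-dimensional Banach space, and let $p$ be the supremum of its types. Then, there is a generalized KKM mapping into $E$ of order $k$ with spread $2$, consisting of finitely many compact sets, for which $\rho\ge k^{1/p-1}/4$.

**Proof.** Let $l\ge k$, take the digraph of Lemma 4.1 with vertex set $[n]$, and note that $n>l$. Define

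$$F(i)=\{z\in\Sigma_{n,k}:z_j=0\text{ whenever }i\to j\}.$$

For $z\in\Sigma_{n,k}$, the digraph induced on $\operatorname{supp}z$ has no directed cycle. So, some $i\in\operatorname{supp}z$ has no arc into $\operatorname{supp}z$, and then $z\in F(i)$. Thus, $F$ is a $k$-system. By the Hölder inequality, $\|z\|_p\ge k^{1/p-1}$ on $\Sigma_{n,k}$.

(a) Let $y\in\mathbb R^n$. If $\|y\|_p\ge2$, then $y$ is at distance at least $1$ from each $F(i)$. Otherwise, let $S$ index $l$ coordinates of $y$ of largest modulus, so that $|y_j|\le2l^{-1/p}$ for $j\notin S$. Choose $i$ with arcs to all of $S$. Every $z\in F(i)$ vanishes on $S$. Restricting $z-y$ to $\operatorname{supp}z$, we get

$$\|z-y\|_p\ge k^{1/p-1}-2(k/l)^{1/p}.$$

It suffices to take $l$ large.

(b) By the Maurey–Pisier theorem (Ref. 24), there is a linear map $R:\ell_p^n\to E$ with $\|u\|_p/2\le\|Ru\|\le\|u\|_p$ for all $u$. The mapping $i\mapsto R(F(i))$ has order $k$ and spread $2$. Suppose that $y\in E$ is within $r$ of all its values. Choose $z\in F(1)$ with $\|y-Rz\|\le r$, then a vertex $i$ with arcs to all of $\operatorname{supp}z$, and then $z'\in F(i)$ with $\|y-Rz'\|\le r$. The supports of $z$ and $z'$ are disjoint, so

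$$2r\ge\|z-z'\|_p/2\ge k^{1/p-1}/2.\qquad\square$$

**Remark 4.1.**

(a) For $p=2$, the spread in Theorem 4.1(a) is $D=\sqrt2$, and $k^{-1/2}=D/\sqrt{2k}$. So, the constant in Theorem 3.1(c) is optimal for every $k$.

(b) For $p=1$, we obtain $\rho(F)\ge1-\varepsilon$ with spread $2$, however large $k$ is. So, the measure in Theorem 2.1 cannot in general be a point mass.

(c) By Theorems 3.1(b) and 4.1(b), an infinite-dimensional Banach space admits a bound $\rho(F)\le\delta_kD$, with $\delta_k\to0$, for all generalized KKM mappings of order $k$ with spread $D$ if and only if it has type $p>1$ for some $p$.

The next construction adapts the random-matrix method used by Althöfer (Ref. 17) for strategies of small support.

**Theorem 4.2.** There is an absolute constant $k_0$ such that, for all $k\ge k_0$ and $n\ge k^2$, some $k$-system in $\ell_1^n$ satisfies

$$\rho(F)\ge\frac1{51}\min\Big\{1,\sqrt{(\ln n)/k}\Big\}.$$

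**Proof.** Let $A=(a_{ij})$ be a skew-symmetric $n\times n$ matrix whose entries above the diagonal are independent uniform signs. Put

$$F(i)=\{z\in\Sigma_{n,k}:(Az)_i\le0\}.$$

Since $\sum_iz_i(Az)_i=0$, this is a $k$-system. Set

$$q=\min\{k,\lfloor(\ln n)/10\rfloor\},\qquad\theta=\sqrt{q/(8k)}.$$

For $k_0$ large, we have $q\ge1$, $q\ge\min\{k,(\ln n)/20\}$, and $1/k\le\theta/2$. Also, $11^q\le n^{1/4}$.

Fix $z\in\Sigma_{n,k}$ and $i\notin\operatorname{supp}z$. Partition $\operatorname{supp}z$ into at most $q$ nonempty blocks of size at most $2k/q$. For a block $I$, let

$$Z_I=\sum_{j\in I}a_{ij}z_j,\qquad\sigma_I^2=\sum_{j\in I}z_j^2.$$

Since $\mathbb EZ_I^4\le3\sigma_I^4$, the Paley–Zygmund inequality gives $\Pr(|Z_I|\ge\sigma_I/2)\ge3/16$. By symmetry, $\Pr(Z_I\ge\sigma_I/2)>1/11$. Moreover,

$$\sigma_I\ge\sqrt{q/(2k)}\ \sum_{j\in I}z_j.$$

The variables $Z_I$ are independent, so

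$$\Pr\big((Az)_i\ge\theta\big)\ge11^{-q}\ge n^{-1/4}.$$

These events are independent for different $i\notin\operatorname{supp}z$, and there are at least $n/2$ such indices. Hence,

$$\Pr\big(\max_i(Az)_i<\theta\big)\le\exp(-n^{3/4}/2). \tag{9}$$

Let $\mathcal N$ consist of the points of $\Sigma_{n,k}$ whose coordinates are multiples of $k^{-2}$. Then,

$$|\mathcal N|\le n^k(k^2+1)^k\le\exp\big(\sqrt n\,\ln(2n^2)\big).$$

By (9), if $k_0$ is large, we can fix $A$ so that $\max_i(Az)_i\ge\theta$ for all $z\in\mathcal N$.

Rounding the coordinates up or down, while keeping their sum equal to $1$, shows that each point of $\Sigma_{n,k}$ is within $1/k\le\theta/2$ of $\mathcal N$ in $\ell_1^n$. The functionals $z\mapsto(Az)_i$ have norm at most $1$. Thus, for every $z\in\Sigma_{n,k}$, some $i$ satisfies $(Az)_i\ge\theta/2$, and so $d(z,F(i))\ge\theta/2$.

If $y\in\mathbb R^n$ is within $r$ of all the values, then a nearest point of $F(1)\subset\Sigma_{n,k}$ is within $2r$ of all of them. Therefore, $\rho(F)\ge\theta/4$. The assertion follows from $4\sqrt{160}<51$. □

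**Remark 4.2.** For $k\ge2$ and $n\ge k^2$, we have $2\ln(3nk)\le5\ln n$. Thus, for $k\ge k_0$ and $n\ge k^2$, Theorems 3.1(a) and 4.2, with the bound $\rho(F)\le D$, determine the worst value of $\rho(F)$ for $n$ sets in a normed space up to absolute constant factors. It is

$$D\min\big\{1,\sqrt{(\ln n)/k}\big\}.$$

They also show that the exponent $kt^2$ in (3) is optimal up to a constant factor, since an exponent $\beta kt^2$ would give $\rho(F)\le D\sqrt{5(\ln n)/(\beta k)}$.

**Proposition 4.1.** For every $k\ge1$, there is a $k$-system with convex values in $\ell_2^{k+1}$ such that $\rho(F)\ge1/(k+1)$. Hence, the order $D/k$ in Theorem 3.2 is optimal for Hilbert spaces.

**Proof.** Let $n=k+1$, read indices modulo $n$, and put

$$F(i)=\{z\in\Delta_n:z_{i+1}=0\}.$$

Each nonempty proper subset of $[n]$ contains some $i$ but not $i+1$. So, $F$ is a $k$-system. Orthogonal projection onto the hyperplane $\sum_jz_j=1$ does not increase the distance to any value. A point of this hyperplane has some coordinate $z_{i+1}\ge1/n$, and its distance from $F(i)$ is then at least $1/n$. □

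**Remark 4.3.** Two questions of sharpness are not settled here. We do not know whether the factor $k^2$ in (3) can be removed at the cost of a constant factor in the exponent. For convex values in arbitrary normed spaces, we know only that the optimal order lies between $D/k$ and $D/\sqrt k$.

## 5. General Minimax Inequality of Finite Order

The following notion restricts the $\gamma$-generalized quasiconcavity of Ref. 3 to sets of at most $k$ points.

**Definition 5.1.** Let $X$ be a nonempty convex subset of a normed space, and let $\gamma\in\mathbb R$. A function $\psi:X\times X\to\mathbb R$ is *$\gamma$-generalized quasiconcave in $y$ of order $k$ with spread $D$* if every finite set $\{y_1,\dots,y_n\}\subset X$ admits points $x_1,\dots,x_n\in X$, with $\|x_i-x_j\|\le D$, such that

$$\min_{i\in I}\psi(x,y_i)\le\gamma,\qquad\text{whenever }1\le|I|\le k\text{ and }x\in\operatorname{co}\{x_i:i\in I\}.$$

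To turn distances into function values, we assume Lipschitz continuity, which is stronger than the transfer lower semicontinuity used in Ref. 5.

**Theorem 5.1.** Let $X$ be a nonempty closed convex subset of a normed space $E$, let $k\ge2$, and let $\phi,\psi:X\times X\to\mathbb R$ satisfy the following conditions:

(i) $\phi(\cdot,y)$ is $L$-Lipschitz for every $y\in X$.

(ii) $\psi$ is $\gamma$-generalized quasiconcave in $y$ of order $k$ with spread $D$.

(iii) $\phi\le\psi$ on $X\times X$.

(iv) $K=\{x\in X:\phi(x,y_0)\le\gamma\}$ is compact for some $y_0\in X$.

Then, the following statements hold.

(a) There is a Radon probability measure $\mu$ on $K$ such that

$$\sup_{y\in X}\int_K\phi(x,y)\,d\mu(x)\le\gamma+LD\sqrt{2\ln(3k)/k}.$$

(b) If $E$ is a Hilbert space, there is an $\bar x\in K$ such that

$$\sup_{y\in X}\phi(\bar x,y)\le\gamma+LD\sqrt{2/k}.$$

(c) If each $\phi(\cdot,y)$ is quasiconvex and $E$ has Euclidean exponent $\alpha$, there is an $\bar x\in K$ such that

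$$\sup_{y\in X}\phi(\bar x,y)\le\gamma+2CLDk^{\alpha-1}.$$

For (c), weak compactness suffices in (iv).

**Proof.** Put $G(y)=\{x\in X:\phi(x,y)\le\gamma\}$. These sets are closed by (i). By (ii) and (iii), $G$ is a generalized KKM mapping of order $k$ with spread $D$. Condition (i) also gives

$$\phi(x,y)\le\gamma+L\,d(x,G(y)),\qquad\text{for all }x,y\in X. \tag{10}$$

Let $\mu$ be the measure of Theorem 2.1. For every $y$, Inequality (3) yields

$$\int_K\frac{d(x,G(y))^2}{D^2}\,d\mu(x)\le\int_0^\infty\min\{1,3k^2e^{-ku}\}\,du=\frac{1+\ln(3k^2)}k\le\frac{2\ln(3k)}k.$$

Now, (a) follows from (10) and the Cauchy–Schwarz inequality. Parts (b) and (c) follow from (10) and Lemma 3.1, together with Theorems 3.1(c) and 3.2, respectively. □

**Remark 5.1.** In (a), a measure is needed. Take the $k$-system of Theorem 4.1(a) with $p=1$, and let $X=\Delta_n\subset\ell_1^n$. Put $\phi(x,e_i)=d(x,F(i))$ for the unit vectors $e_i$, and $\phi(x,y)=0$ for all other $y$. Conditions (i)–(iv) hold with $\psi=\phi$, $\gamma=0$, $L=1$, and $D=2$, but $\inf_x\sup_y\phi(x,y)\ge1-\varepsilon$.

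Two applications of Theorem 5.1 give an approximate saddle point.

**Theorem 5.2.** Let $X$ be a nonempty closed convex subset of a Hilbert space, let $k\ge2$, and let $\phi:X\times X\to\mathbb R$ satisfy the following conditions:

(i) $\phi$ is $L$-Lipschitz in each variable.

(ii) $\phi$ is $\gamma$-generalized quasiconcave in $y$, and $\tilde\phi(x,y)=-\phi(y,x)$ is $(-\gamma)$-generalized quasiconcave in $y$, both of order $k$ with spread $D$.

(iii) The sets $\{x\in X:\phi(x,y_0)\le\gamma\}$ and $\{y\in X:\phi(x_0,y)\ge\gamma\}$ are compact for some $x_0,y_0\in X$.

Put $\delta=LD\sqrt{2/k}$. Then, there are $\bar x,\bar y\in X$ such that

$$\phi(\bar x,y)-\delta\le\gamma\le\phi(x,\bar y)+\delta,\qquad\text{for all }x,y\in X.$$

Consequently,

$$\gamma-\delta\le\sup_{y\in X}\inf_{x\in X}\phi(x,y)\le\inf_{x\in X}\sup_{y\in X}\phi(x,y)\le\gamma+\delta.$$

**Proof.** Theorem 5.1(b), with $\psi=\phi$ at the level $\gamma$, gives $\bar x$. The same result for $\tilde\phi$ at the level $-\gamma$ gives $\bar y$ with $-\phi(x,\bar y)\le-\gamma+\delta$ for all $x$. The outer inequalities of the last chain follow, and the middle one holds for every function. □

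## 6. Generalized Variational Inequalities

We close with a counterpart of finite order to the inequality studied in Ref. 5, Theorem 4.1. The operator need not be continuous or bounded.

**Theorem 6.1.** Let $E$ be a normed space with Euclidean exponent $\alpha$, and let $X\subset E$ be nonempty, convex, weakly compact, and of diameter at most $D$. Let $\gamma\in\mathbb R$ and $k\ge1$. Suppose that $f:X\times X\to\mathbb R$ and a mapping $T:X\to2^{E^*}$ with nonempty values satisfy the following conditions:

(i) $f(\cdot,y)$ is convex and $L$-Lipschitz for every $y\in X$.

(ii) For all $y_1,\dots,y_k\in X$ and all $x\in\operatorname{co}\{y_1,\dots,y_k\}$,

$$\min_{1\le i\le k}\Big[\sup_{w\in T(y_i)}\langle w,x-y_i\rangle+f(x,y_i)\Big]\le\gamma.$$

Then, there is an $\bar x\in X$ such that

$$\langle w,\bar x-y\rangle+f(\bar x,y)\le\gamma+2CD\,(\|w\|+L)\,k^{\alpha-1},\qquad\text{for all }y\in X,\ w\in T(y).$$

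**Proof.** Define

$$G(y)=\{x\in X:\langle w,x-y\rangle+f(x,y)\le\gamma\text{ for all }w\in T(y)\}.$$

By (i), these sets are closed and convex, hence weakly compact. By (ii), $G$ is a generalized KKM mapping of order $k$ with spread $D$, each point serving as its own test point. Theorem 3.2 and Lemma 3.1 give $\bar x\in X$ with

$$d(\bar x,G(y))\le2CDk^{\alpha-1},\qquad\text{for all }y\in X.$$

For $w\in T(y)$, the function $x\mapsto\langle w,x-y\rangle+f(x,y)$ is $(\|w\|+L)$-Lipschitz on $X$ and is at most $\gamma$ on $G(y)$. The assertion follows. □

**Remark 6.1.** For $f=0$ and $\gamma=0$, condition (ii) for all $k$ is the proper quasimonotonicity of Daniilidis and Hadjisavvas (Ref. 25), which gives an exact solution of the Minty variational inequality through Fan's lemma. Under the condition for a single $k$, Theorem 6.1 gives a solution with error $O(D\|w\|/\sqrt k)$ in every normed space and $O(D\|w\|/k)$ in Hilbert space.
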